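\documentclass[aps,prl,twocolumn,a4paper,10pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{A short proof of the phase boundary for mixed classical-quantum random 2-satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the random 2-satisfiability ensemble of Potirniche, Laumann, and Sondhi, $N$ qubits are subject to $\alpha N$ rank-one constraints on average, each Haar random with probability $\beta$ and a uniform classical clause otherwise.
Those authors located the SAT-UNSAT boundary at $\alpha_c=2/(1+\beta+\sqrt{1+10\beta-7\beta^2})$.
We give a short, self-contained proof for every fixed $\beta\in[0,1]$ and fixed $\alpha\neq\alpha_c$, in the limit of large $N$.
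On both sides of the boundary the argument concerns one motif, a path with two cross-links.
It uses linear algebra, the union bound, and the Chernoff bound, and it requires no second moment, no branching process, and no structure theorem for satisfying states.
\end{abstract}

\maketitle

Quantum satisfiability (QSAT) asks whether a sum of local projectors has a state of zero energy \cite{bravyi}. It contains classical satisfiability (SAT) as the case of diagonal projectors. Random instances of either problem are satisfiable when the constraints are sparse and unsatisfiable when they are dense. For two-body constraints the change occurs at one constraint per bit in the classical case \cite{chvatal,goerdt} and at one half per qubit in the Haar-random case \cite{laumann,bmr}.

Potirniche, Laumann, and Sondhi (PLS) joined these two ensembles by a one-parameter family and found its phase boundary \cite{pls}. Below the boundary, they classify the motifs that survive a reduction called snipping and estimate the entropy of each. Above it, they determine the ground-state degeneracy of a mixed loop, show that the expected number of giant loops is exponentially large, and infer that some loop carries frustrating cross-links. This last inference, from an expectation to a typical instance, is made without a concentration estimate. In related ensembles the corresponding step is done by a second-moment count of subgraphs \cite{chvatal,beaudrap} or by an exploration compared with a branching process \cite{verhoeven,mossel}. We know of no other proof for the mixed ensemble.

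In this paper we prove the PLS result by a shorter route, which bypasses both techniques. It rests on two observations. First, a path along which one qubit state forces the next can be analyzed by looking at a single amplitude of the wave function, the lexicographically first nonzero one. This treats classical and quantum edges alike and excludes entangled solutions along with product ones. Second, a long path of this kind can be grown in layers of constant width, at the cost of two binomial estimates per layer.

We first define the ensemble and state the result. We then review snipping, prove the two bounds, and end with a comparison to the earlier arguments.

\medskip\noindent
\textbf{The ensemble and its phase boundary:}
Place a qubit on each of $N$ sites. Every pair of sites is an edge independently with probability $p=2\alpha/(N-1)$. Each edge $e$ independently receives a label $\ket{\phi_e}\in\mathbb{C}^2\otimes\mathbb{C}^2$. With probability $\beta$ the edge is \emph{quantum} and its label is a Haar-random unit vector. Otherwise it is \emph{classical} and its label is uniform among $\ket{00},\ket{01},\ket{10},\ket{11}$. The instance is SAT if
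\begin{equation}
H=\sum_e\ket{\phi_e}\bra{\phi_e}
\end{equation}
has a nonzero kernel, that is, if some nonzero state is annihilated by every term. Otherwise it is UNSAT. Put
\begin{equation}
\lambda=\frac{1+\beta+\sqrt{1+10\beta-7\beta^2}}{4},\qquad \alpha_c=\frac{1}{2\lambda}.
\end{equation}

\smallskip\noindent
\emph{Theorem. Fix $\beta\in[0,1]$ and $\alpha>0$. If $\alpha>\alpha_c$, the instance is SAT with probability at most $\exp(-cN^{1/4})$ for all large $N$. If $\alpha<\alpha_c$, it is SAT, and has a satisfying product state, with probability $1-O(1/N)$.}
\smallskip

Throughout, $c$ denotes a positive constant that may change from line to line. All constants may depend on $\alpha$ and $\beta$. The only probabilistic result we quote is the Chernoff bound: a binomial variable $X$ of mean $\mu$ obeys $\mathbb{P}(|X-\mu|\geq\delta\mu)\leq 2e^{-\delta^2\mu/3}$ for $0<\delta\leq1$ \cite{jlr}.

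Let $b=(1-\beta)/2$ be the probability that an edge is classical and has a prescribed bit at a prescribed end, and let $a=1-b$. Then $\lambda$ is the positive root of
\begin{equation}\label{eq:quad}
\lambda^2=a\lambda+b\beta .
\end{equation}
In particular $\lambda\geq a\geq\beta$. Hence $q=\beta/\lambda$ lies in $[0,1]$, and
\begin{equation}\label{eq:q}
\lambda=a+bq\leq1 .
\end{equation}

\medskip\noindent
\textbf{Forcing and the snip-core:}
Orient an edge $e$ from $u$ to $v$ and give $u$ a state $x\neq0$. A state $y$ of $v$ satisfies the edge when
\begin{equation}\label{eq:edge}
\braket{\phi_e}{x\otimes y}=0 .
\end{equation}
This is one linear equation in two unknowns, so it always has a nonzero solution. Bravyi's transfer matrix \cite{bravyi} is the linear map
\begin{equation}
T_ex=\braket{\phi_e}{x\otimes 1}\,\ket{0}-\braket{\phi_e}{x\otimes 0}\,\ket{1}.
\end{equation}
If $T_ex=0$, every $y$ solves Eq.~(\ref{eq:edge}). Otherwise the solutions are the multiples of $T_ex$, and we say that $e$ \emph{forces} this state on $v$.

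\emph{Any single loop has a satisfying product state.} To see this, orient the loop. Suppose that $T_ex=0$ for some edge $e$ and some $x\neq0$. Placing $x$ at the tail of $e$ satisfies $e$. The other edges form a path starting there, and we satisfy them one site at a time. If instead every $T_e$ is invertible, we place at one site an eigenvector of the product of the transfer matrices around the loop, and propagate it.

Next we recall the reduction of PLS. Two edges \emph{agree} at a common site if both are classical and their labels have the same bit at that site. A site is \emph{snippable} if it has at most one edge or if all its edges agree there. Delete snippable sites, with their edges, until none remain. What is left is the \emph{snip-core}.

A satisfying product state of the snip-core extends to the whole instance. Indeed, restore the sites in reverse order. At a site with at most one edge, solve Eq.~(\ref{eq:edge}) if there is an edge. At a site whose edges agree, choose the bit opposite to their common one.

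A path or loop is \emph{unsnippable} if no two consecutive edges on it agree at their common site. Paths never repeat a site. A \emph{cross-link} of a path is an edge that joins two of its sites and is not one of its edges.

\medskip\noindent
\textbf{Upper bound on the SAT region:}
Let $\alpha>\alpha_c$. Call a path $v_1,\dots,v_L$ \emph{forcing} if its sites carry unit vectors $x_1,\dots,x_L$ such that, for each $t<L$, the edge from $v_t$ to $v_{t+1}$ forces $x_{t+1}$ from $x_t$. We show that two suitable cross-links make such a path UNSAT, that a long forcing path exists, and that it acquires the cross-links.

\smallskip
\emph{Step 1: an UNSAT motif.}
Take a forcing path with $L$ even. At site $v_t$ use an orthonormal basis $\ket{\up},\ket{\dn}$ with $\ket{\up}=x_t$. In these bases the label $\phi$ of each path edge obeys
\begin{equation}\label{eq:lead}
\braket{\phi}{\up\up}=0,\qquad \braket{\phi}{\up\dn}\neq0 .
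\end{equation}
Add a cross-link labeled $\ket{\dn\dn}$ within the first half of the path, and one labeled $\ket{\up\up}$ within the second half. We claim that the resulting $L$-qubit instance is UNSAT.

Suppose that $\psi\neq0$ satisfies it. Order the strings in $\{\dn,\up\}^L$ lexicographically, with $\dn$ before $\up$, and let $s$ be the first string whose amplitude $\psi(s)$ is nonzero. By Eq.~(\ref{eq:lead}), the constraint on each path edge expresses $\psi(\cdots\up\dn\cdots)$ as a linear combination of $\psi(\cdots\dn\up\cdots)$ and $\psi(\cdots\dn\dn\cdots)$. Both of these strings come earlier. So $s$ has no $\up$ immediately followed by $\dn$, which means that
\begin{equation}
s=\dn\cdots\dn\,\up\cdots\up .
\end{equation}
Either the first half of $s$ is all $\dn$ or the second half is all $\up$. In both cases one of the cross-links requires $\psi(s)=0$. This contradiction proves the claim.

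The motif remains UNSAT almost surely if the two cross-links have independent Haar-random labels instead. The determinant of its Hamiltonian is a polynomial in the real and imaginary parts of these two labels, taken unnormalized. We have just found a point where this polynomial is nonzero, so it is nonzero almost everywhere. A Haar-random vector is a normalized Gaussian vector, and normalization does not change the kernel.

\smallskip
\emph{Step 2: a long forcing path.}
Fix $\alpha'$ with $\alpha_c<\alpha'<\alpha$. In this step we work in the ensemble with edge probability $p'=2\alpha'/(N-1)$. Set
\begin{equation}
\rho=2\alpha'\lambda>1,\quad K=\lceil N^{1/4}\rceil,\quad L=2\lceil N^{2/3}\rceil ,
\end{equation}
and note that $KL=o(N)$.

Call a qubit state a \emph{superposition} if both of its computational amplitudes are nonzero. A \emph{layer} is a set of $K$ sites, each carrying a state, such that at least $qK$ of the states are superpositions. We build $L$ disjoint layers, in which every state after the first layer is forced by an edge from the preceding layer. For the first layer take any $K$ sites, give $\lceil qK\rceil$ of them the state $(\ket0+\ket1)/\sqrt2$, and give the others $\ket0$.

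Suppose that $t<L$ layers have been built, and call the $N-o(N)$ sites outside them \emph{fresh}. Reveal the edges and labels between layer $t$ and the fresh sites. None of these pairs has been examined before. Consider such an edge, leaving a site in state $x$.
\begin{itemize}
\item If it is quantum, then almost surely both components of $T_ex$ are nonzero, so it forces a superposition.
\item If it is classical, with label $\ket{ij}$, it forces $\ket{1-j}$ when $\braket{i}{x}\neq0$ and forces nothing otherwise.
\end{itemize}
Thus the edge forces a state with probability $1$ if $x$ is a superposition and with probability $a$ if it is not. Summed over the layer, these probabilities give at least $aK+bqK=\lambda K$, by Eq.~(\ref{eq:q}).

A given fresh site therefore receives a forcing edge with probability at least $1-e^{-p'\lambda K}$. It receives a quantum edge with probability at least $1-e^{-p'\beta K}$. Different fresh sites are independent, and $p'K\to0$. So the numbers of fresh sites of these two kinds are binomial, with means at least
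\begin{equation}
(\rho-o(1))\,K\qquad\text{and}\qquad(\rho-o(1))\,qK ,
\end{equation}
where we used $\beta=\lambda q$. By the Chernoff bound they are at least $K$ and $qK$, respectively, except with probability $O(e^{-cK})$. (For $q=0$ the second requirement is empty.)

Now select $K$ fresh sites that receive a forcing edge, giving priority to those that receive a quantum edge. Assign to each the normalized state forced by one such edge, a quantum one if possible. At least $qK$ of these states are superpositions, so we have layer $t+1$.

All $L$ layers are built except with probability $O(Le^{-cK})$. Tracing back from a site in the last layer gives a forcing path on $L$ sites. If $\beta=0$, all of its states are computational basis states.

\smallskip
\emph{Step 3: the cross-links.}
Generate the ensemble at density $\alpha$ in two rounds. The first round is the ensemble at density $\alpha'$. In the second, each pair that is still empty independently becomes an edge with probability $(p-p')/(1-p')\geq p-p'$, and receives an independent label.

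Except with probability $O(Le^{-cK})$, the first round contains the path of Step 2 and, by the Chernoff bound, has at most $\alpha N$ edges. Condition on such a first round. For large $N$, each half of the path contains at least
\begin{equation}
\binom{L/2}{2}-\alpha N\geq\tfrac13N^{4/3}
\end{equation}
empty pairs.

If $\beta>0$, call a second-round edge \emph{suitable} when it is quantum. If $\beta=0$, call it suitable when its label is $\ket{\dn\dn}$ in the first half or $\ket{\up\up}$ in the second; up to phases, these are classical labels. Either way, each empty pair within a half independently receives a suitable edge with probability at least $c/N$. Both halves therefore receive one except with probability at most $2\exp(-cN^{1/3})$.

Choose one suitable edge in each half. For $\beta>0$ we do so by position alone, so that their labels remain independent and Haar distributed. By Step 1, the path and these two edges are almost surely UNSAT, and hence so is the whole instance. The failure probabilities add up to at most $\exp(-cN^{1/4})$ for large $N$. This proves the first half of the theorem.

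\medskip\noindent
\textbf{Lower bound on the UNSAT region:}
Let $\alpha<\alpha_c$. We first show that \emph{each connected component of the snip-core either is an unsnippable loop or contains an unsnippable path with two cross-links.}

Take a longest unsnippable path in the component. Its last site is not snippable, so that site has another edge which does not agree with the last edge of the path. By maximality, this edge leads back to the path and is a cross-link. The same holds at the first site.

Suppose that the path has only one cross-link. This cross-link then joins the two ends and closes an unsnippable loop, whose sites span no other edge. If the component is larger than the loop, some edge $e$ joins an outside site to a site $v$ of the loop. The two loop edges at $v$ do not agree with each other, so one of them does not agree with $e$. Enter along $e$ and go around the loop starting with that edge, stopping just before returning to $v$. This is a longer unsnippable path, a contradiction. So the component is the loop itself, as claimed.

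It remains to count paths. Let $P_\ell$ be the probability that a path of $\ell$ independently labeled edges is unsnippable, with $P_0=P_1=1$. For $\ell\geq1$, the path is unsnippable and ends in a quantum edge with probability $\beta P_{\ell-1}$. One more edge keeps it unsnippable with probability $1$ after a quantum edge and with probability $a$ after a classical one. Hence
\begin{equation}
\begin{split}
P_{\ell+1}&=\beta P_{\ell-1}+a(P_\ell-\beta P_{\ell-1})\\
&=aP_\ell+b\beta P_{\ell-1}.
\end{split}
\end{equation}
By Eq.~(\ref{eq:quad}) and $\lambda\leq1$, induction gives $P_\ell\leq\lambda^{\ell-1}$.

There are at most $N(N-1)^\ell$ possible paths with $\ell$ edges, and at most $(\ell+1)^4$ positions for two cross-links on each. The probability that the instance contains an unsnippable path with two cross-links is therefore at most
\begin{multline}
\sum_{\ell\geq1}N(N-1)^\ell(\ell+1)^4\,p^{\ell+2}\lambda^{\ell-1}\\
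=\frac{Np^2}{\lambda}\sum_{\ell\geq1}(\ell+1)^4(2\alpha\lambda)^\ell=O(1/N),
\end{multline}
since $2\alpha\lambda<1$. Outside this event, the snip-core is empty or a disjoint union of unsnippable loops. It then has a satisfying product state, which extends to the whole instance. This completes the proof of the theorem.

\medskip\noindent
\textbf{Concluding remarks:}
The ensemble, the formula for $\alpha_c$, the snip-core, and its description below the boundary are due to PLS \cite{pls}. Our lower bound is the ``bicycle'' count of Chv\'atal and Reed \cite{chvatal}, applied to the snip-core; Mossel and Sen \cite{mossel} likewise combine that count with a linear recursion. Taking a longest path makes it unnecessary to distinguish figure eights, dumbbells, and cross-linked loops, or small motifs from giant ones.

In the upper bound, Step 1 descends from Laumann \emph{et al.} \cite{laumann}. They frustrate a loop of classical $01$ clauses with cross-links $00$ and $11$, and pass to Haar-random labels by their geometrization theorem, whose determinant argument we have repeated. They also use bases propagated by transfer matrices. Looking at an extreme nonzero term is the basic device of Gr\"obner basis theory \cite{clo}. Here it lets their classical obstruction work on an arbitrary forcing path, so that we need neither the degeneracy of a mixed loop nor the theorem that satisfiable instances have product solutions.

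Step 2 is a breadth-first search pruned to constant width, the device known in computing as beam search. Starting from many sites at once makes extinction unlikely at every step, and keeping the fraction $q$ of superpositions makes all steps alike. This replaces the survival analysis of a two-type branching process, such as the one in Ref.~\cite{mossel}. Step 3 is the classical sprinkling argument; see Ref.~\cite{ks} for its use with long paths.

Like the result of PLS, the theorem concerns exact zero-energy states at fixed $\alpha\neq\alpha_c$. It gives no bound on the ground-state energy in the UNSAT phase, and it does not settle their question about the scaling window for $0<\beta<1$.

\end{document}
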